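# A Generalized BIC for Dirichlet Process and Related Priors as Model Dimension Grows

Claude

*Autonomous unpublished manuscript*

## Abstract

Berger, Ghosh and Mukhopadhyay (2003) found a replacement for BIC in Stone's problem of $p$ groups with $r$ observations each. They asked for a version, free of the prior, that allows $p$ and $r$ to grow together. We give one for priors under which the distribution of the group parameters is itself unknown. The data come from any one-parameter exponential family with a compact parameter interval, the group parameters are assumed to be spread over a subinterval, and $r=p^{o(1)}$. The class of priors contains Dirichlet processes, and finite mixtures with a Poisson number of components, whose base density is bounded above and below. We approximate the log Bayes factor, from both sides, by the nonparametric maximum log likelihood ratio less a log-determinant penalty. For normal data with $r$ fixed, the penalty is asymptotic to $(\log p)^2/(4\log\log p)$. For every family it is asymptotic to $s\sqrt r(\log p)^{3/2}/(3\pi)$ when $r/\log p\to\infty$, where $s$ is the Fisher length of the subinterval. In both cases the error is of smaller order than the penalty, and no criterion can have bounded error for all finite mixture priors.

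## 1 Introduction

Stone (1979) exhibited a one-way layout, with a growing number of groups, in which the criterion of Schwarz (1978) chooses the wrong model. Berger, Ghosh and Mukhopadhyay (2003) traced the failure to the gap between BIC and the Bayes factor. They derived a better approximation, GBIC, which does not involve the prior, and asked whether it extends to a growing number of replications.

We consider independent observations $y_{ij}$, $i=1,\dots,p$, $j=1,\dots,r$, with densities $\exp\{\theta_iy-b(\theta_i)\}$ relative to a fixed nondegenerate measure. The $\theta_i$ lie in a compact interval $\Theta$ interior to the natural parameter space. The sufficient statistics $t_i=\sum_jy_{ij}$ have densities $f(t_i|\theta_i)$, where

$$f(t|x)=e^{tx-rb(x)},\qquad\text{and we write}\quad f_G(t)=\int f(t|x)\,G(dx).\tag{1}$$

The models are $M_1:\theta_1=\dots=\theta_p=\theta^\circ$ and $M_2:(\theta_1,\dots,\theta_p)\in\Theta^p$. Stone's example, without its intercept, has $b(x)=x^2/2$ and $\theta^\circ=0$. An exchangeable prior under $M_2$ draws a distribution $G$ from some law $\Pi$, and then draws the $\theta_i$ independently from $G$. The Bayes factor is

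$$BF_{21}=\frac{m}{\prod_if(t_i|\theta^\circ)},\qquad m=\int\prod_{i=1}^pf_G(t_i)\,\Pi(dG).\tag{2}$$

Apart from an adjustment for small values, GBIC is the log likelihood ratio maximized over centered normal $G$, less $\frac12\log p$. It is therefore free of the prior only among those $\Pi$ that force $G$ to be normal. Chakrabarti and Ghosh (2006) extended it to exponential families with $p,r\to\infty$, again with a parametric form for $G$. The expansions of Watanabe (2009) and Drton and Plummer (2017) cover mixtures with a fixed number of components.

Less is known when the form of $G$ is left open. For Dirichlet mixtures of normals, the prior mass estimates of Ghosal and van der Vaart (2001) show that $\log m$ falls below the true log likelihood by at most $O(\log^2p)$. Ignatiadis and Kankanala (2026) use estimates of this kind for nonrandom means. The effective dimension $\log p/\log\log p$ of compactly supported normal mixtures is familiar from empirical Bayes theory (Polyanskiy and Wu, 2021; Chen and Wu, 2026). In the other direction, Hairault, Robert and Rousseau (2022) give a polynomial upper bound on the evidence ratio when the truth is a finite mixture. We know of no earlier result that determines the leading term of the penalty for a Dirichlet mixture when the parameters fill an interval and the effective dimension grows.

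That is the problem treated here, for $r=p^{o(1)}$. Section 2 defines the criterion and the priors, and Section 3 states the approximation theorem. Section 4 evaluates the penalty, gives a limit to the accuracy of prior-free criteria, and considers consistency. Section 5 is a discussion, and the proofs are in Section 6.

## 2 The Criterion and the Priors

Let $\hat G$ maximize $\prod_if_G(t_i)$ over all distributions on $\Theta$ (Kiefer and Wolfowitz, 1956), and put $\hat f=f_{\hat G}$. Let $J\subseteq\Theta$ be the fixed, nondegenerate closed interval over which the $\theta_i$ range. Define the $p\times p$ matrix $K$ and the penalty by

$$K_{ij}=\frac{\int_Jf(t_i|x)f(t_j|x)\,dx}{\hat f(t_i)\hat f(t_j)},\qquad \mathrm{pen}=\tfrac12\log\det(I+K).\tag{3}$$

The criterion, a nonparametric BIC, is

$$\Delta NBIC=\sum_{i=1}^p\log\frac{\hat f(t_i)}{f(t_i|\theta^\circ)}-\mathrm{pen}.\tag{4}$$

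Laplace's method would give (4) if the log likelihood were quadratic and the prior perturbed $\hat G$ by white noise on $J$. The same determinant appears for Gaussian process priors in Seeger, Kakade and Foster (2008).

The usual derivation of BIC requires the true parameter to be an interior point. The analogous requirement on the nonrandom $\theta_i$ is the following.

**Condition A.** All the $\theta_i$ lie in $J$. For some $c_0>0$, every subinterval of $J$ of length $u\ge p^{-c_0}$ contains at least $c_0up$ of them.

This holds for equally spaced parameters. It also holds almost surely, for large $p$, for a sample from a density on $J$ that is bounded away from zero.

The priors are normalized random measures (Regazzini, Lijoi and Prünster, 2003).

**Condition P.** $\Pi$ is the law of $\Gamma/\Gamma(\Theta)$ given $\Gamma\ne0$. Here $\Gamma=\sum_sw_s\delta_{x_s}$, and the $(w_s,x_s)$ form a Poisson process on $(0,\infty)\times\Theta$ with intensity $\rho(w,x)\,w^{-1}dw\,dx$. The function $\rho$ is bounded. For some $c,\gamma>0$, we have $\rho(w,x)\ge cw^\gamma$ when $w\le2$, and $E[\Gamma(\Theta)^c+\Gamma(\Theta)^{-c};\Gamma\neq0]<\infty$.

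Let $g$ be a density on $\Theta$ that is bounded above and below. The choice $\rho=\alpha e^{-w}g(x)$ gives the Dirichlet process of Ferguson (1973), with any concentration $\alpha$. The choice $\rho\propto w^\gamma e^{-w}g(x)$ gives a finite mixture with a Poisson number of components and symmetric Dirichlet weights.

## 3 Approximation of the Bayes Factor as $p$ and $r$ Grow

Throughout, $p\to\infty$ and $\log r=o(\log p)$; fixed $r$ is allowed. Put

$$L=\log p,\qquad\kappa=L+\sqrt{rL},\qquad\varepsilon_p=\kappa\left\{\min(\kappa^{1/2},L^{2/3})+\log r\right\}.\tag{5}$$

The number of features of $G$ that the data can resolve is at most of order $\kappa$.

**Theorem 3.1** *Assume Conditions A and P, and $\log r=o(\log p)$. There is a constant $C$ such that, with probability tending to one,*

$$-C\kappa\log(rL)\ \le\ \log BF_{21}-\Delta NBIC\ \le\ C\varepsilon_p.\tag{6}$$

*In particular the error is $O_P(\varepsilon_p)$, which is $O_P(\log^{3/2}p)$ when $r=O(\log p)$.*

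The lower bound is a refinement of moment matching. The upper bound is the main difficulty. These priors give substantial mass to distributions with few appreciable atoms, and one of those might fit the data at a lower price than (3). We show that every such distribution that fits the data has essentially the same information determinant as (3), or a larger one, with respect to its own weights and locations. The argument rests on total positivity of the kernel $e^{tx}$.

## 4 Size of the Penalty and Consistency

**Theorem 4.1** *Assume Condition A and $\log r=o(\log p)$. The following hold in probability.*

*(i) For every family, if $r/L\to\infty$, then*
$$\mathrm{pen}\sim\frac{\sqrt r\,L^{3/2}}{3\pi}\int_J\sqrt{b''(x)}\,dx.$$

*(ii) For the normal family, if $r/L\to0$, then*
$$\mathrm{pen}\sim\frac{L^2}{4\log(L/r)}.$$

*(iii) For every family, if $r\asymp L$, then $\mathrm{pen}\asymp L^2$.*

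*(iv) If $r$ is fixed and the dominating measure has a Lebesgue density bounded below on some interval, then $\mathrm{pen}\ge cL^2/\log L$ for some $c>0$.*

*In each case $\varepsilon_p=o(\mathrm{pen})$.*

For Stone's example with $r$ fixed, Conditions A and P thus give

$$\log BF_{21}=\max_G\sum_{i=1}^p\log\frac{f_G(t_i)}{f(t_i|0)}-\left(\frac14+o_P(1)\right)\frac{(\log p)^2}{\log\log p}.$$

The leading term of this penalty depends on neither the prior nor $J$.

The error of BIC is bounded, while the bounds in (6) are not. Some growth is unavoidable. Let $\Pi_1$ and $\Pi_2$ be finite mixture priors with uniform locations and weights uniform on the simplex. The number $N$ of components is Poisson(1), conditioned to be positive, under $\Pi_1$, and has probabilities $2^{-N}$ under $\Pi_2$.

**Theorem 4.2** *In any of the cases of Theorem 4.1, let $k_*=\mathrm{pen}/L$, which tends to infinity. For some $c>0$, with probability tending to one,*
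$$\log BF_{21}(\Pi_2)-\log BF_{21}(\Pi_1)\ge c\,k_*\log k_*.$$

When $r\ge L$ the right side has order $\kappa\log r$, the same as the second term of $\varepsilon_p$. No criterion can serve both priors with an error of smaller order. Relative to the penalty this is of order $\log r/\log p$, which is the reason for assuming $r=p^{o(1)}$.

With an explicit penalty the criterion is consistent in Stone's example, whether or not Condition A holds.

**Corollary 4.3** *In the normal family with $\theta^\circ=0\in\Theta$ and $\log r=o(\log p)$, replace $\mathrm{pen}$ in (4) by any nonrandom sequence of order $L^2/\log(2+L/r)+\sqrt rL^{3/2}$. The criterion tends to $-\infty$ in probability under $M_1$. It tends to $+\infty$ for all $\theta_i\in\Theta$ with $\liminf p^{-1}\sum\theta_i^2>0$.*

## 5 Discussion

GBIC charges $\frac12\log p$ for learning one feature of $G$, its variance. When the whole of $G$ is learned, the features are resolved with decreasing precision, and (3) adds up their separate charges. Under Condition A, in the cases of Theorem 4.1, the total is the same to first order for all priors satisfying Condition P.

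Theorem 3.1 has several limits. It does not cover $M_1$, or parameters taking only finitely many values. The parameter must be scalar and $\Theta$ compact. The interval $J$ enters (3), and we have not studied its estimation. We do not claim that the first term of $\varepsilon_p$ is sharp, and we have made no numerical study.

## 6 Proofs

### 6.1 Preliminaries

The constants $c,C>0$ depend only on the family, $\Theta$, $J$, $c_0$ and the prior, and $p$ is large. Put $Q=rL=p^{o(1)}$ and $R=Q^3$. Let $G_p$ be the empirical distribution of the $\theta_i$, and let $f_0=f_{G_p}$. Define
$$\ell_i(x)=f(t_i|x)/\hat f(t_i),\qquad\ell_i^0(x)=f(t_i|x)/f_0(t_i).$$
Then $K=\int_J\ell\ell^T$, and we put $K^0=\int_J\ell^0\ell^{0T}$. The norm of $L^2(J)$ is $\|\cdot\|$.

For positive semidefinite $K$, let $\Psi(K)=\log\det(I+K)$, and let $K_A$ be the principal submatrix on a set $A$ of rows. The function $\Psi$ is increasing and subadditive, and $\Psi(K_A)\le\Psi(K)\le\Psi(K_A)+\Psi(K_{A^c})$. Also
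$$\det(I+K)=\sum_A\det K_A.\tag{7}$$
Hence multiplying one $\ell_i$ by $a\ge1$ raises $\Psi$ by an amount between $0$ and $2\log a$. Since $\Psi(SS^T)$ is 1-Lipschitz in each singular value of $S$, changes of order $p^{-19}$ in the $\ell_i$ change $\Psi$ by $o(1)$.

The first order condition for $\hat G$ (Lindsay, 1983) is
$$\sum_i\ell_i(x)\le p\quad\text{for all }x\in\Theta.\tag{8}$$
With probability tending to one,
$$|t_i-rb'(\theta_i)|\le C\kappa\quad\text{and}\quad\sup_\Theta\ell_i^0\le p^2\quad\text{for all }i.\tag{9}$$
The first part is Chernoff's bound. For the second, note that $\sup_xf(t|x)\le C(r+L)\int_\Theta f(t|x)\,dx$ when $|t|\le C(r+L)$. The expected number of failures among such $t_i$ is $p$ times the $f_0$-probability of failure, which is at most $C(r+L)/p$. We work on the event (9).

**Lemma 6.1** *On any interval $U\subseteq\Theta$, each $\ell_i$ and $\ell_i^0$ is within $p^{-20}$, in $C^1$ norm, of a polynomial of degree at most $C(L+|U|\sqrt{rL})$.*

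**Proof:** Let $\eta=c\min(1,\sqrt{L/r})$. On $\Theta$ the functions are at most $p^2$. Their logarithms are concave, with outward slopes at most $C\kappa$ at the ends of $\Theta$, by (9). Near $\Theta$, $b$ is analytic and $\operatorname{Re}b(x+iy)\ge b(x)-Cy^2$. Since $\kappa\eta+r\eta^2\le CL$, the functions and their derivatives are bounded by $p^C$ on the complex $\eta$-neighborhood of $\Theta$. Bernstein's theorem on approximation of analytic functions gives the required accuracy for the derivative at degree $CL(1+|U|/\eta)$. Now integrate. □

Let $\tilde\ell_i$ and $\tilde\ell_i^0$ be the polynomials for $U=\Theta$, of degree at most $D\asymp\kappa$.

Say that a set $\mathcal A$ of rows has *dimension* $d\ge1$ if its functions lie within $p^{-19}$ of a $d$-dimensional subspace of $L^2(J)$. All but $d$ eigenvalues of $K_{\mathcal A}$ then have sum at most $p^{-30}$, so
$$\Psi(K_{\mathcal A})\le CdL,\qquad|\Psi(aK_{\mathcal A})-\Psi(K_{\mathcal A})|\le d|\log a|+1\quad(0<a\le p).\tag{10}$$
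The same holds for $K^0$. In particular $\Psi(K)\le C\kappa L=o(R)$.

By the Markov and Nikolskii inequalities, every polynomial $P$ of degree at most $D$ satisfies
$$\sup_J(|P|+|P'|)\le Q^C\|P\|.\tag{11}$$
Any function $P\ge0$ on $J$ that satisfies (11) exceeds half its supremum on an interval of length $Q^{-C}$. Condition A then gives
$$\int P\,dG_p\ge Q^{-C}\sup_JP.\tag{12}$$

Define the deficit $\operatorname{def}(G)=\sum_i\log\{\hat f(t_i)/f_G(t_i)\}$ and the vector $v(G)=\int\ell\,dG-\mathbf 1$. By (8), $\sum_iv_i\le0$, and so
$$\sum_i\{v_i-\log(1+v_i)\}\le\operatorname{def}(G),\qquad|v(G)|\le1+4\operatorname{def}(G).\tag{13}$$
The second inequality follows from the first because $v-\log(1+v)\ge\frac14\min(v^2,|v|)$.

### 6.2 The Maximized Likelihood

**Lemma 6.2** *With probability tending to one, $\operatorname{def}(G_p)\le C\kappa\log Q$ and $|\Psi(K)-\Psi(K^0)|\le C\kappa\log Q$. Condition A is not needed.*

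**Proof:** Let $\Lambda(G)=\sum_i\log(f_G/f_0)(t_i)$, a concave function of $G$ with mean $-p\,KL(f_0,f_G)$. As in Zhang (2009), the arithmetic–geometric mean inequality gives
$$Ee^{a\Lambda(G)}\le\Big(\int f_G^af_0^{1-a}\Big)^p\le1,\qquad0<a\le1.\tag{14}$$

Let $\mathcal G$ be the set of distributions $(G+G_p)/2$, and let $\mathcal K=\{G\in\mathcal G:p\,KL(f_0,f_G)\le R\}$. The set $\mathcal K$ is convex and weakly compact. Represent each $G$ by its first $D$ Chebyshev moments on $\Theta$. Since $f_G\ge f_0/2$ on $\mathcal G$, Lemma 6.1 shows that $\Lambda$ varies by at most 1 among members of $\mathcal G$ whose moments lie in one cube of side $p^{-10}$. There are at most $p^{CD}$ such cubes.

On $\mathcal G$ the Kullback–Leibler divergence is at most a constant times the squared Hellinger distance. So (14) with $a=\frac12$ gives $P(\Lambda(G)\ge-1)\le Ce^{-cR}$ for each $G\in\mathcal G\setminus\mathcal K$. By a union bound over cubes, $\Lambda<0$ throughout $\mathcal G\setminus\mathcal K$ with probability tending to one. Then $G^*=(\hat G+G_p)/2$ lies in $\mathcal K$, because $\Lambda(G^*)\ge\operatorname{def}(G_p)/2\ge0$.

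We next use the shrinking argument of Blum and Kalai (1999). Let $\mu$ be the uniform distribution on the convex set of moment vectors of $\mathcal K$. Let $G_z\in\mathcal K$ be a Borel choice of distribution with moments $z$. Shrink this set toward the moments of $G^*$ by the factor $\delta=R^{-2}$. Concavity and Jensen's inequality give
$$\int e^{\Lambda(G_z)}d\mu\ge\delta^D\exp\Big\{(1-\delta)\Lambda(G^*)+\delta\int\Lambda(G_z)\,d\mu-1\Big\}.$$
The left side has mean at most 1. The negative part of $\Lambda(G_z)$ has mean at most $R+1$. So, with probability tending to one, the left side is at most $Q$ and $\delta\int\Lambda\,d\mu\ge-1$. This proves the first claim.

For the second, $\ell_i=(1+v_i)\ell_i^0$ with $v=v(G_p)$. By (13), the sum of $|\log(1+v_i)|$ over the rows with $|v_i|>\frac12$ is at most $C\operatorname{def}(G_p)$. Apply (7) to these rows, and (7) and (10) to the others. □

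### 6.3 The Lower Bound in Theorem 3.1

Let $e(x)\in\mathbb R^{D+1}$ list the orthonormal polynomials of $L^2(J)$. Then $|e|+|e'|\le Q^C$ on $J$, and $|e|\le\exp(CD)$ on $\Theta$. Let $z_0,\dots,z_D$ be the Gauss–Legendre nodes of $J$. Exactness of Gauss quadrature shows that the matrix with columns $e(z_j)$ has an inverse of norm at most $C$.

By (12) there is $\eta=Q^{-C}$ such that $\int P\,dG_p\ge\eta\sum_jP(z_j)$ for all polynomials $P\ge0$ on $J$ of degree at most $D$. By separation and Carathéodory's theorem,
$$\int e\,dG_p=\eta\sum_{j=0}^De(z_j)+\sum_{s=0}^Dw_se(x_s),\qquad x_s\in J,\quad0\le w_s\le1.$$

Take $\delta=Q^{-C'}$ and $\epsilon=\exp(-C'D)$ with $C'$ large. Consider the measures $\Gamma$ made up of

* an atom in $J$ within $\delta$ of each $x_s$, with weight in $[w_s+\delta,w_s+2\delta]$;
* an atom in $J$ within $\delta$ of each $z_j$, with weight in $[\eta/2,2\eta]$;
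* other atoms, each of weight at most $\epsilon$, with total weight at most $C\epsilon$.

Given everything else, $\zeta=\int e\,d(\Gamma-G_p)$ is an affine function of the weights in the second group. Its image contains the ball $|\zeta|\le\delta$, and its Jacobian is at most $Q^{CD}$.

The intensity is at least $Q^{-C}$ at each prescribed atom, and has total mass at most $CD$ on $\{w>\epsilon\}$. The small atoms satisfy their constraint with probability at least $\frac12$. Allowing a factor $1/(2D+2)!$ for orderings, we conclude that the law of $\zeta$ dominates $Q^{-CD}$ times Lebesgue measure on the ball.

Write $\tilde\ell^0=Se$, so that $\Psi(S^TS)=\Psi(K^0)+o(1)$. Since $\Gamma(\Theta)-1$ is a linear function of $\zeta$, the inequality
$$\delta^{-2}|\zeta|^2+16|S\zeta|^2+(\mathbf 1^TS\zeta)^2+p^2(\Gamma(\Theta)-1)^2\le1$$
defines an ellipsoid. Its last two terms form a quadratic form of rank at most two and norm at most $p^C$. The volume is therefore at least $Q^{-CD}\exp\{-\Psi(K^0)/2\}$.

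On the ellipsoid, $u=\int\ell^0d\Gamma-\mathbf 1$ satisfies $|u|\le\frac12$ and $\sum u_i\ge-2$. So $\Lambda(\Gamma/\Gamma(\Theta))\ge\sum u_i-|u|^2-1\ge-4$. It follows that
$$\log m\ge\sum_i\log f_0(t_i)-\tfrac12\Psi(K^0)-C\kappa\log Q,$$
and Lemma 6.2 gives the lower bound in (6). □

### 6.4 The Information in a Discrete Mixing Distribution

Let $V(x)=\prod_{i<j}(x_j-x_i)$. For $t_1<\dots<t_k$, put $H(t;x)=\det[e^{t_ix_j}]/V(x)$. This extends to a symmetric entire function of $x\in\mathbb R^k$, and $H(t;x+h\mathbf 1)=e^{h\sum t_i}H(t;x)$. For $k+1$ exponents we have the classical branching formula
$$H(t;x,z)=\int_{t_1<s_1<t_2<\dots<s_k<t_{k+1}}e^{z(\sum t_i-\sum s_i)}H(s;x)\,ds.\tag{15}$$
For $z=0$ it follows by subtracting adjacent rows of the determinant, and for other $z$ by translation. By induction, $H>0$.

Part (a) of the next lemma is due to Khare and Tao (2021); we include a short proof.

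**Lemma 6.3** *(a) If $s_i\le t_i$ for all $i$, then $H(t;x)/H(s;x)$ is nondecreasing in each $x_j$.*

*(b) Let $Z$ be a list of $k-1$ points, repetitions allowed, that cuts a compact interval $U$ into pieces of length at most $h$. For any $z$, the function*
$$\varphi(x)=H(t_1,\dots,t_{k+1};x,Z,z)\big/H(t_1,\dots,t_k;x,Z)$$
*satisfies $\max_U\varphi\le e^{h(t_{k+1}-t_1)}\min_U\varphi$.*

**Proof:** (a) By raising exponents one at a time, from the top down, we may assume that $s$ and $t$ differ only in $s_l<t_l$. By continuity we may take $x_1<\dots<x_{k-1}$, and vary $x=x_k$. The two determinants $A(x)$ and $B(x)$, for $t$ and $s$ respectively, are exponential sums with $k$ terms and the same $k-1$ zeros. By Descartes' rule their coefficients alternate in sign, and the top coefficients are positive.

Let $\lambda$ be the value of $A/B$ at a point $x_0$. Then $A-\lambda B$ has $k+1$ exponents and $k$ zeros, counted with multiplicity. So it has no other zeros, and its coefficients alternate. Its coefficient of $e^{t_lx}$ is that of $A$, so its top coefficient is positive. Hence $A/B>\lambda$ on $(x_0,\infty)$.

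(b) By (15), $\varphi$ is a positive mixture of the ratios $H(s;x,Z)/H(t_1,\dots,t_k;x,Z)$ with $t_i<s_i<t_{i+1}$. By (a), each ratio is nondecreasing in all $k$ arguments. Let $U=[\alpha,\beta]$. After sorting, $(Z,\beta)\le(\alpha,Z)+h\mathbf 1$. Translation by $h\mathbf 1$ multiplies the ratio by $\exp\{h\sum_{i\le k}(s_i-t_i)\}\le e^{h(t_{k+1}-t_1)}$. □

From now on we also assume the event of Lemma 6.2. Call $G$ *admissible* if $\operatorname{def}(G)\le R$ and $G$ has $N\le R$ designated atoms $(w_s,x_s)$ carrying all but $p^{-20}$ of its mass. Its information matrix is
$$K^G=\sum_{s=1}^Nw_s^2\left\{\ell(x_s)\ell(x_s)^T+\ell'(x_s)\ell'(x_s)^T\right\}.$$

**Lemma 6.4** *Let $\mathcal A$ be a set of rows of dimension $d$, whose $t_i$ lie in an interval of length $T$. Suppose that $|\ell_i|\le p^{-20}$ outside a compact interval $U\subseteq\Theta$ for $i\in\mathcal A$. For every admissible $G$ and integer $n\ge1$,*
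$$\Psi(K^G_{\mathcal A})\ge\Psi(K_{\mathcal A})-C\left\{d\log Q+dT|U|/n+nL\right\}.$$

**Proof:**

*Part I: choice of rows.* Let $\tau=Q^{-C_1}$, with $C_1$ to be chosen. Draw $A\subseteq\mathcal A$ with probability $\det(\tau K_A)/\det(I+\tau K_{\mathcal A})$. This is a determinantal ensemble (Kulesza and Taskar, 2012). Its mean size is $\operatorname{tr}\{\tau K_{\mathcal A}(I+\tau K_{\mathcal A})^{-1}\}\le d+1$.

For positive semidefinite $\Sigma$, apply (7) to $\tau K_{\mathcal A}+\epsilon\Sigma_{\mathcal A}$ and differentiate at $\epsilon=0$. This gives
$$E\operatorname{tr}(K_A^{-1}\Sigma_A)\le\tau\operatorname{tr}\Sigma.$$
Take $\Sigma=I$, and then $\Sigma=uu^T$ with $u=\int\ell\,d(G-G_p)$. By (13), $|u|\le CR$. Markov's inequality shows that, with probability at least $\frac14$, we have $|A|\le4(d+1)$ and every $P=\sum_{i\in A}a_i\ell_i$ satisfies
$$|a|\le2\sqrt p\,\|P\|,\qquad\Big|\int P\,d(G-G_p)\Big|\le CR\sqrt\tau\,\|P\|.$$
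Call such a set $A$ good, and let $\mathcal V$ be the span of its functions.

The first inequality shows that each $P\in\mathcal V$ is within $2p^{-19}\|P\|$ of a polynomial of degree $D$ in $C^1$ norm. So $P$ satisfies (11). It also shows that $|P|\le2p^3\|P\|$ on $\Theta$, and $|P|\le2p^{-19}\|P\|$ outside $U$.

If $P\ge0$ on $\Theta$ and $C_1$ is large, (12) and the second inequality give $\int P\,dG\ge Q^{-C}\sup_JP$. The mass outside $U$ and the undesignated mass contribute negligibly. Thus every nonnegative $P\in\mathcal V$ has a designated atom with
$$x_s\in U,\qquad w_sP(x_s)\ge Q^{-C}\sup_JP.\tag{16}$$

*Part II: a triangular basis.* Fix a good $A$. Its $t_i$ are distinct, since $\det K_A>0$; relabel them $t_1<\dots<t_k$. Let $z_1,\dots,z_n$ be the midpoints of $n$ equal parts of $U$. We choose further points greedily, as for Leja points.

For $j=n,n+1,\dots$, as long as $2j+2\le k$, put $Z_j=(z_1,z_1,\dots,z_j,z_j)$ and
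$$B_j(x)=e^{-rb(x)}H(t_1,\dots,t_{2j+1};x,Z_j)\prod_{l\le j}(x-z_l)^2.$$
This is a nonnegative, nonzero member of $\mathcal V$. Let $z_{j+1}$ be an atom supplied for it by (16), and let $\omega_j$ be the weight of that atom. The point $z_{j+1}$ differs from the earlier ones, because $B_j(z_{j+1})>0$.

Let $\varphi_j$ be the function of Lemma 6.3(b) for $t_1,\dots,t_{2j+2}$, $Z_j$ and $z_{j+1}$, scaled to equal 1 at $z_{j+1}$. Then
$$E_j(x)=(x-z_{j+1})\varphi_j(x)B_j(x)$$
also lies in $\mathcal V$. It has $E_j(z_{j+1})=0$ and $E_j'(z_{j+1})=B_j(z_{j+1})$. Since $E_j$ is negligible outside $U$, Lemma 6.3(b) gives $\|E_j\|\le Ce^{T|U|/n}\sup_JB_j$.

We have constructed $q\ge k-2n-1$ functions. Let $W$ be the $k\times q$ matrix of their coefficients. The functionals $\omega_jP(z_{j+1})$ and $\omega_jP'(z_{j+1})$ form a triangular matrix on these functions. Hence
$$\det(W^TK_A^GW)\ge\prod_j\{\omega_jB_j(z_{j+1})\}^4,$$
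while Hadamard's inequality gives $\det(W^TK_AW)\le\prod_j\|B_j\|^2\|E_j\|^2$. By (16),
$$\det(W^TK_AW)\le e^{Cd(\log Q+T|U|/n)}\det(W^TK_A^GW).\tag{17}$$
If $q=0$, both determinants are read as 1.

*Part III: summation.* Inequality (17) is unaffected by a change of basis, so let $W$ have orthonormal columns. Since $K$ has norm at most $p^C$,
$$\det K_A\le p^{Cn}\det(W^TK_AW).$$
Also $\det(W^TK^G_AW)$ is at most the product of the $q$ largest eigenvalues of $K_A^G$. This is at most the sum of $\det K^G_{A'}$ over the subsets $A'\subseteq A$ of size $q$.

A given $A'$ arises from at most $(p+1)^{2n+1}$ sets $A$. Summing over good $A$ and using (7),
$$\tfrac14\det(I+\tau K_{\mathcal A})\le p^{Cn}e^{Cd(\log Q+T|U|/n)}\det(I+K^G_{\mathcal A}).$$
Finally, remove $\tau$ by (10). □

**Lemma 6.5** *Every admissible $G$ satisfies $\Psi(K^G)\ge\Psi(K)-C\varepsilon_p$.*

**Proof:**

*Case I: $r\le L^{5/3}$.* Apply Lemma 6.4 to all rows, with $U=\Theta$, $d\le C\kappa$, $T\le C(r+L)$ and $n=\lceil\kappa^{3/2}/L\rceil$. Since $(r+L)L\le\kappa^2$, the loss is at most $C(\kappa\log Q+\kappa^{3/2})\le C\varepsilon_p$.

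*Case II: $r>L^{5/3}$.* Let $\hat x_i$ maximize $\ell_i$ on $\Theta$. By (9), $|t_i-rb'(\hat x_i)|\le C\kappa$. Strong concavity gives $\ell_i(x)\le p^2e^{-cr(x-\hat x_i)^2}$. So $|\ell_i|+|\ell_i'|\le p^{-20}$ beyond distance $\lambda=C\sqrt{L/r}$ from $\hat x_i$.

Put $\omega=L^{1/3}$. Cut $\Theta$ alternately into long intervals of length $\omega\lambda$ and short intervals of length $3\lambda$, and group the rows according to $\hat x_i$. There are at most $C/(\omega\lambda)$ groups.

By Lemma 6.1, a short group has dimension $CL$. By (10) it contributes at most $CL^2$ to $\Psi(K)$.

For a long group, let $U$ be its interval enlarged by $\lambda$ at each end, within $\Theta$. Then $d\le C\omega L$ and $T|U|\le C\omega^2L$. With $n=\lceil L\rceil$, the loss in Lemma 6.4 is at most $C(\omega L\log Q+L^2)$. The enlarged intervals are disjoint, so $\Psi(K^G)\ge\sum_{\rm long}\Psi(K^G_{\mathcal A})-o(1)$.

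Since $\Psi(K)$ is at most the sum of $\Psi(K_{\mathcal A})$ over all groups, the total loss is at most
$$\frac C{\omega\lambda}(\omega L\log Q+L^2)\le C\kappa(\log Q+L^{2/3})\le C\varepsilon_p.\qquad\square$$

### 6.5 The Upper Bound in Theorem 3.1

Hold the data fixed. We have
$$m\Big/\prod_i\hat f(t_i)\le e^{-R}+\Pi\{\operatorname{def}(G)\le R\}.$$
Since $\Psi(K)=o(R)$, it suffices to bound the last term by $\exp\{-\Psi(K)/2+C\varepsilon_p\}+Ce^{-R}$.

By Condition P, $|\log\Gamma(\Theta)|\le CR$ outside an event of probability $Ce^{-R}$. Cover this range of $\Gamma(\Theta)$ by at most $p^{21}$ intervals $[\sigma,\sigma(1+p^{-20})]$. Fix one of them and replace $\Gamma$ by $\Gamma/\sigma$. The intensity remains at most $Cw^{-1}dw\,dx$.

Designate the atoms with weights in $[p^{-30},2]$. Their number is Poisson with mean at most $CL$. The total weight $Y$ of the smaller atoms satisfies $E\exp(p^{30}Y)\le C$. So, outside an event of probability $Ce^{-2R}$, there are at most $R$ designated atoms and $Y\le p^{-21}$. Suppose that this holds, that $1\le\Gamma(\Theta)\le1+p^{-20}$, and that $\operatorname{def}(G)\le R$. Then $G$ is admissible.

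The vector $\int\tilde\ell\,d\Gamma$ lies in a fixed subspace of dimension at most $D+1$, in which we use orthonormal coordinates. By (13), it lies in a fixed ball of radius $CR$. Let $\mathcal J$ be its Jacobian with respect to the variables $(\log w_s,x_s)$ of the designated atoms. Lemma 6.5 gives
$$\Psi(\mathcal J\mathcal J^T)=\Psi(K^G)+o(1)\ge\Psi(K)-C\varepsilon_p.$$

Now $\det(I+\mathcal J\mathcal J^T)$ is the sum of the squares of all minors of $\mathcal J$, and there are at most $Q^{CD}$ of them. So some minor has absolute value at least
$$\mu=\exp\{\Psi(K)/2-C\varepsilon_p\}.$$
If $\mu\le1$ there is nothing to prove. Otherwise the minor has an order $j$ between 1 and $D+1$, and involves at most $j$ atoms. Its type records which coordinates it uses, and whether it uses the weight, the location, or both, of each of these atoms. There are at most $C^D$ types.

Fix a type, and bound its probability by the expected number of tuples of atoms that realize it. By the multivariate Mecke formula (Last and Penrose, 2017), this expectation is an integral over the tuple against the product intensity, with the other atoms forming an independent copy of the process.

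Hold that copy fixed. Also hold fixed the variables of the tuple that the minor does not use; each ranges over a set of measure at most $CL$. The $j$ chosen coordinates are then polynomials of degree at most $D+1$ in the remaining $j$ weights and locations. By Bézout's theorem, they take any given value at no more than $(D+1)^j$ points where the minor is nonzero.

By the area formula, the set on which these coordinates lie in the ball and the minor is at least $\mu$ has measure at most $(D+1)^j(CR)^j/\mu$. Summing over types and over $\sigma$,
$$\Pi\{\operatorname{def}(G)\le R\}\le p^{21}Q^{CD}/\mu+Ce^{-R}.$$
Since $L+D\log Q\le C\varepsilon_p$, this proves Theorem 3.1. □

### 6.6 Evaluation of the Penalty

**Proof of Theorem 4.1:** By Lemma 6.2 we may work with $K^0$.

We need a counting fact. With probability tending to one, every interval of a sufficiently large constant length that is centered in $rb'(J)$ contains $p^{1-o(1)}$ of the $t_i$. Indeed, by Condition A, at least $cp/\sqrt r$ of the $t_i$ have means within $C\sqrt r$ of its center. By the Berry–Esseen theorem, each falls in the interval with probability at least $c/\sqrt r$. Chernoff's bound, applied to a grid of $O(r)$ intervals, gives the assertion.

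*Case (i).* Use the partition in Case II of Lemma 6.5, now with $\omega$ a large constant. The short groups contribute $O(\kappa L/\omega)$ in total. By (9), only $O(1)$ nonempty long groups have $U\not\subseteq J$, and they contribute $O(\omega L^2)=o(\kappa L)$. The contributions of the other long groups add, up to $o(1)$.

Take one of them, with center $\xi$. Put
$$\sigma^2=rb''(\xi),\qquad u=\sigma(x-\xi),\qquad y_i=\{t_i-rb'(\xi)\}/\sigma.$$
On $U$, the cubic Taylor remainder of $rb$ is $O(r\lambda^3)=o(L)$. By Condition A, $f_0(t_i)=p^{o(1)}f(t_i|\hat x_i)$. So $\ell_i^0$ equals $e^{-(u-y_i)^2/2}$ times a factor depending only on $i$ and a factor depending only on $u$, both $p^{o(1)}$. Up to $o(1)$, the group's contribution therefore lies between two quantities of the form
$$\Psi\big(a\,[e^{-(y_i-y_j)^2/4}]\big),\qquad a=p^{o(1)}.$$

The $y_i$ fill an interval of length $X=(1+o(1))\sigma\omega\lambda$. With negligible error we may periodize the kernel with period $X'=X+C\sqrt L$. It becomes
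$$\frac{2\sqrt\pi}{X'}\sum_{\nu\in2\pi\mathbb Z/X'}e^{-\nu^2}e^{\mathrm i\nu(y_i-y_j)}.$$
Hadamard's inequality in the frequency basis gives
$$\Psi\le\sum_\nu\log\big(1+p^{1+o(1)}e^{-\nu^2}\big)=(1+o(1))\frac{X'}{2\pi}\int_{-\sqrt L}^{\sqrt L}(L-\nu^2)\,d\nu=(1+o(1))\frac{2X'L^{3/2}}{3\pi}.$$

For a lower bound, put $p$ equally spaced extra points on the empty arc. By the upper bound just proved, they raise $\Psi$ by $O(L^2)$. By Bernstein's inequality, a trigonometric polynomial $P$ with frequencies $|\nu|\le\sqrt L$ exceeds half its maximum modulus on an interval of length $L^{-1/2}$. Since $r/L\to\infty$, the counting fact gives
$$\sum_i|P(y_i)|^2\ge p^{1-o(1)}\sup|P|^2.$$
The supremum on the right is at least the sum of the squared moduli of the coefficients. Restricting to these frequencies therefore gives $\Psi\ge\sum_{|\nu|\le\sqrt L}\{L-o(L)-\nu^2\}$, which matches the upper bound.

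Each group thus contributes $(1+o(1))\,2XL^{3/2}/(3\pi)+O(L^2)$. The lengths $X$ sum to $\{1+O(1/\omega)+o(1)\}\sqrt r\int_J\sqrt{b''}$. Let $p\to\infty$ and then $\omega\to\infty$.

*A lower bound for the other cases.* Make affine changes of variable from $x$ to $u$ and from $t$ to $y$. Let $|u|\le\alpha$ correspond to a subinterval of $J$ of length at least $Q^{-C}$. Suppose that, for $|u|\le\alpha$ and $|y_i|\le Y$,
$$\ell_i^0=a_ig(u)e^{uy_i},\qquad a_i,\ g\ge e^{-\beta},\qquad\alpha Y\le\beta.$$
Suppose also that each of $2k\le Q^C$ equal parts of $[-Y,Y]$ contains at least $m_0$ of the $y_i$.

Iterating (15) gives
$$H(y;u)\ge e^{-k\beta}H(y;0)=e^{-k\beta}V(y)\Big/\prod_{j<k}j!.$$
Choose one $y$ from each alternate part, so that $V(y)\ge(Y/k)^{k(k-1)/2}\prod_{j<k}j!$. Restrict the $u_j$ to alternate parts of $[-\alpha,\alpha]$ in the same way. Use (7), the identity $\det K^0_A=\int_{x_1<\dots<x_k}\det[\ell_i^0(x_j)]^2dx$, and the bound $\prod_{j<k}j!\ge(ck)^{k(k-1)/2}$. The result is
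$$\Psi(K^0)\ge k(\log m_0-C\beta-C\log Q)-k(k-1)\log\frac{Ck}{\alpha Y}.\tag{18}$$

*Case (ii).* Standardize as in Case (i), with $\xi$ the center of $J$. Put $h=\log(L/r)$, which tends to infinity. Take $\alpha=\sqrt r|J|/2$, $Y=\sqrt L/h$ and $k=\lfloor L/h\rfloor$. Then $\beta=o(L)$, and $m_0=p^{1-o(1)}$ because $(Y+\alpha)^2=o(L)$. The last logarithm in (18) is $h/2+O(1)$, so
$$\Psi(K^0)\ge(1-o(1))L^2/(2h).$$

For the upper bound, all rows have $|y_i|\le C\sqrt L$, $a_i\le p^{o(1)}$ and $g\le1$. Expand $e^{uy_i}$ in powers of $u$, and apply the Cauchy–Schwarz inequality with weights $2^j$. This bounds $K^0$ by a sum of rank one matrices, one for each power. By subadditivity,
$$\Psi(K^0)\le\sum_{j\ge0}\log\Big\{1+p^{1+o(1)}\frac{(CrL)^j}{j!^2}\Big\}\le\sum_{j\ge0}\log\Big\{1+p^{1+o(1)}e^{-jh}(CL/j)^{2j}\Big\}.$$
The terms with $j>2L/h$ have sum $o(1)$. For the others, $(CL/j)^{2j}=p^{o(1)}$. The total is at most
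$$\sum_j(L-jh)^++o(L^2/h)=(1+o(1))L^2/(2h).$$

*Case (iii).* The upper bound is (10). For the lower bound, use the same standardization with $\alpha=Y=\epsilon\sqrt L$ and $k=\lfloor\epsilon^3L\rfloor$, where $\epsilon$ is a small constant. Then $\beta=C\epsilon^2L$, and the counting fact gives $m_0=p^{1-o(1)}$. By (18), $\Psi(K^0)\ge kL/2$.

*Case (iv).* Center $y$ in an interval on which the density of the $t_i$ is bounded below. Take $\alpha$, $Y$ and $\beta$ constant, $m_0=cp/k$ and $k=\lfloor\epsilon L/\log L\rfloor$. For small $\epsilon$, (18) again gives $\Psi(K^0)\ge kL/2$.

The last assertion of the theorem follows by comparing each case with (5). □

### 6.7 Dependence on the Prior, and Consistency

**Proof of Theorem 4.2:** If $G$ has $N$ atoms, then $K^G$ has rank at most $2N$, so $\Psi(K^G)\le CNL$. If $N\le ck_*$ with $c$ small, Lemma 6.5 shows that $G$ is not admissible, and hence $\operatorname{def}(G)>R$. Such $G$ contribute at most $e^{-R}$ to $m/\prod\hat f(t_i)$.

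The prior $\Pi_1$ satisfies Condition P, so by Theorem 3.1 this ratio is at least $e^{-2\,\mathrm{pen}}=e^{-o(R)}$. At least half the posterior mass under $\Pi_1$ therefore lies on $N>ck_*$. On that set,
$$\frac{d\Pi_2}{d\Pi_1}=(e-1)\,N!\,2^{-N}\ge\exp(c'k_*\log k_*).$$
The ratio of the two Bayes factors is the posterior mean of $d\Pi_2/d\Pi_1$ under $\Pi_1$. □

**Proof of Corollary 4.3:** Under $M_1$, the maximized log likelihood ratio equals $\operatorname{def}(G_p)$. By Lemma 6.2 this is $O_P(\kappa\log Q)$, which is of smaller order than the penalty.

Under the alternative, the maximized log likelihood ratio is at least $-\Lambda(\delta_0)$. The Hellinger distance between $f_0$ and $f(\cdot|0)$ is bounded away from zero. For $r=1$ this follows from compactness and the identifiability of normal mixtures. Larger $r$ reduces to $r=1$ by adding independent noise to $t/r$. By (14) with $a=\frac12$, $-\Lambda(\delta_0)\ge cp$ with probability tending to one, whereas the penalty is $p^{o(1)}$. □

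## References

Berger, J. O., Ghosh, J. K. and Mukhopadhyay, N. (2003). Approximations and consistency of Bayes factors as model dimension grows. *Journal of Statistical Planning and Inference*, 112:241–258.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205.

Chakrabarti, A. and Ghosh, J. K. (2006). A generalization of BIC for the general exponential family. *Journal of Statistical Planning and Inference*, 136:2847–2872.

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Drton, M. and Plummer, M. (2017). A Bayesian information criterion for singular models. *Journal of the Royal Statistical Society, Series B*, 79:323–380.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *The Annals of Statistics*, 1:209–230.

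Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *The Annals of Statistics*, 29:1233–1263.

Hairault, A., Robert, C. P. and Rousseau, J. (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

Ignatiadis, N. and Kankanala, S. (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.

Khare, A. and Tao, T. (2021). On the sign patterns of entrywise positivity preservers in fixed dimension. *American Journal of Mathematics*, 143:1863–1929.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *The Annals of Mathematical Statistics*, 27:887–906.

Kulesza, A. and Taskar, B. (2012). Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5:123–286.

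Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *The Annals of Statistics*, 11:86–94.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Regazzini, E., Lijoi, A. and Prünster, I. (2003). Distributional results for means of normalized random measures with independent increments. *The Annals of Statistics*, 31:560–585.

Schwarz, G. (1978). Estimating the dimension of a model. *The Annals of Statistics*, 6:461–464.

Seeger, M. W., Kakade, S. M. and Foster, D. P. (2008). Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory*, 54:2376–2382.

Stone, M. (1979). Comments on model selection criteria of Akaike and Schwarz. *Journal of the Royal Statistical Society, Series B*, 41:276–278.

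Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statistica Sinica*, 19:1297–1318.
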